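\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\spr}{\operatorname{spr}}

\title{Alternating Opinion Dynamics on Randomly Matched Sparse Multiplex Networks: The Exact Consensus Rate in the Absence of Dominant Links}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how fast agents agree when they average their opinions on two network layers in alternation. The layers are arbitrary weighted graphs of bounded degree, without self-loops or isolated agents. The only randomness is the matching of positions between the layers, which is uniform within each of finitely many large classes of agents. Provided that no link is dominant, in an explicit sense, we prove that the second largest eigenvalue modulus of one round converges in probability to a constant computed from limiting class averages. The spectral gaps of the layers do not enter, and neither layer needs to be connected. For unweighted layers that mix neutrally across classes, and whose minimum degrees exceed the square roots of their mean degrees, the squared limit is $\langle d^{(1)}/d^{(2)}\rangle\langle d^{(2)}/d^{(1)}\rangle/(\langle d^{(1)}\rangle\langle d^{(2)}\rangle)$, where brackets denote population averages. This gives the exact cost of degree misalignment in that setting. Without the condition on links we obtain an upper bound. The proof also establishes a conjecture of Bordenave, Qiu and Zhang on randomly permuted bistochastic matrices, for bounded degrees and with strict inequality in its hypothesis.
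\end{abstract}

\section{Introduction}

People divide their attention among several social environments, and they have different contacts and different standing in each. A person who is central at work may be peripheral online. A multiplex network records this by placing several layers of links on one population. It is natural to ask which features of the layers decide how quickly the population reaches agreement.

Shiu and Naghizadeh \cite{SN} study this question for coordination games on two layers. In their switching model, agents average for $k$ steps with the transition matrix $A$ of one layer and then for one step with the matrix $B$ of the other. The convergence rate is the second largest eigenvalue modulus (SLEM) of $BA^k$. They bound it by the SLEMs of the layers times the worst ratios of weighted degrees, and they propose degree alignment as the main determinant of speed. An upper bound cannot show that misalignment actually slows agreement, or by how much. For that one needs the SLEM itself. This is difficult because $BA^k$ is sparse and in general not reversible, so its eigenvalues have no variational description.

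We compute the limiting SLEM when the alignment is prescribed and the overlap of the layers is otherwise generic. We fix two loopless layers of bounded degree, sort the agents into finitely many classes, for instance by their pair of degrees, and relabel the second layer at random within each class. The layers keep their geometry, which may be that of a ring, a grid, or a collection of separate households. Our results cover alternation ($k=1$) and every other $k$ for which $A^k$ has zero diagonal. We give (i) a condition for consensus in logarithmic time, (ii) the exact limit of the SLEM when the heaviest links are not too heavy, and (iii) a stability property of the consensus value. Complete proofs are in the Appendix.

\paragraph{The Main Takeaways}
Three numbers control the rate. The first describes the decay of disagreement between classes. The second describes how quickly averaging removes individual fluctuations, and depends on the squared influence weights. The third is the largest weight that a single chain of influence can carry through one round. The SLEM is asymptotically at most the largest of the three. If the third is smaller than one of the others, this bound is the limit.

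For unweighted, neutrally mixing layers with sufficiently large minimum degrees, this confirms the alignment principle of \cite{SN} and makes it quantitative. Misalignment multiplies the SLEM by the geometric mean of the two \emph{average} degree ratios, and matching hubs with hubs is optimal. On the other hand, the speed of each layer in isolation plays no role. Two randomly matched rings have limiting SLEM $1/2$.

\paragraph{Related Work}
The update rule is that of DeGroot \cite{DG}, in the game-theoretic form of \cite{GS}. The switching bound of \cite{SN} rests on an inequality of Hallak and Dalal \cite{HD}. In the worst case, changing degrees can slow down or prevent consensus \cite{OT,SZ}.

Sharp upper bounds on second eigenvalues are known for random regular graphs \cite{Fr,Bo}, for random lifts of a fixed graph \cite{BC}, and for sparse random digraphs \cite{Co}. For regular layers our formula agrees with the free-probability prediction from Haagerup and Larsen \cite{HL}. The closest model is that of Bordenave, Qiu and Zhang \cite{BQZ}, who multiply a given bistochastic matrix by a random permutation. They prove an upper bound and conjecture a matching lower bound. Bordenave and Zhu \cite{BZ} recently proved a second eigenvalue lower bound for the directed configuration model, through a central limit theorem for traces of very high powers. We also obtain our lower bound from a high power sum of eigenvalues, but we control that sum by a resampling argument. Our model has arbitrary local geometry, and the same permutation acts on both rows and columns. It contains the bounded-degree case of the model in \cite{BQZ}.

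For the upper bound we follow the strategy of Bordenave, Chafa\"i and Garc\'ia-Zelada \cite{BCG}, which combines tightness of the characteristic polynomial with traces of fixed powers. Coste, Lambert and Zhu \cite{CLZ} used it for sums of random permutations, and the sign cancellation in our Lemma~\ref{lem:mom} extends theirs. Mohanty and Rajaraman \cite{MR} applied second moments of determinants to undirected graphs, with the loss of a constant factor. We avoid this loss by treating low and high coefficients separately.

\section{Preliminaries: Switching between Two Layers}

\emph{a) The layers:} The agents form the set $\V=\{1,\dots,N\}$. Layer $G_\ell$, $\ell=1,2$, has symmetric weights $w^{(\ell)}_{ij}\ge0$ with $w^{(\ell)}_{ii}=0$, and weighted degrees $d^{(\ell)}_i=\sum_jw^{(\ell)}_{ij}>0$. The transition matrices are $A_{ij}=w^{(1)}_{ij}/d^{(1)}_i$ and $B_{ij}=w^{(2)}_{ij}/d^{(2)}_i$.

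\emph{b) The dynamics:} Opinions start in $[0,1]$. When layer $\ell$ is active, agent $i$ minimizes $\frac12\sum_jw^{(\ell)}_{ij}(x_i-x_j)^2$ against the current opinions. A round consists of $k$ steps on $G_1$ and one on $G_2$, so it multiplies $\mathbf{x}$ by $BA^k$. When consensus is reached, we write $\mathbf{e}(t)=\mathbf{x}(t)-\mathbf{x}(\infty)$.

\emph{c) The known bound:} Let $\rho_2(M)$ be the second largest modulus among the eigenvalues of $M$, counted with multiplicity. For a $1\times1$ matrix we set $\rho_2=0$. The estimate in \cite{SN} is
\begin{equation}\label{eq:known}
\rho_2(BA^k)\le\rho_2(B)\,\rho_2(A)^k\,\max_i\frac{d^{(1)}_i}{d^{(2)}_i}\,\max_i\frac{d^{(2)}_i}{d^{(1)}_i}.
\end{equation}

\emph{d) Notation:} We write $\spr$ for the spectral radius, $\|\cdot\|_F$ for the Frobenius norm, and $\circ$ for the entrywise product. Limits are as $N\to\infty$, and ``w.h.p.'' means with probability tending to one. A quantity is $O_P(a_N)$ if its ratio to $a_N$ is bounded in probability.

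\section{Opinion Dynamics on Randomly Matched Layers}

\subsection{Randomly Matched Layers Model}

Partition $\V$ into a fixed number of classes $\V_1,\dots,\V_q$, of sizes $N_1,\dots,N_q$. Let $\sigma$ be uniform among the permutations that preserve every class. Agent $i$ occupies position $i$ in $G_1$ and position $\sigma(i)$ in $G_2$. One round therefore applies $B^\sigma A^k$, where $B^\sigma_{ij}=B_{\sigma(i)\sigma(j)}$. If the degrees are constant on classes, then $\sigma$ changes no agent's degrees.

The \emph{class average} of an $N\times N$ matrix $M$ is the $q\times q$ matrix
\[
\overline M_{cc'}=\frac1{N_c}\sum_{i\in\V_c}\sum_{j\in\V_{c'}}M_{ij}.
\]
We fix $k$ and $\Delta$, and consider sequences of deterministic layers with the following properties.
\begin{itemize}
\item[(A1)] Every agent has at most $\Delta$ neighbors in each layer.
\item[(A2)] $A^k$ has zero diagonal.
\item[(A3)] $N_c/N\to\nu_c>0$, and the class averages of $A^k$, $B$, $A^k\circ A^k$ and $B\circ B$ converge.
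\end{itemize}
Condition (A2) is automatic for $k=1$. It also holds for odd $k$ smaller than the length of every odd cycle of $G_1$. The convergence in (A3) can always be arranged along a subsequence. Define
\begin{equation}\label{eq:par}
\begin{aligned}
Q&=\lim\overline B\;\overline{A^k}, & H&=\lim\overline{B\circ B}\;\overline{A^k\circ A^k},\\
\beta&=\sqrt{\spr H}, & \omega&=\limsup\Big(\max_{i,j}B_{ij}\cdot\max_{i,j}(A^k)_{ij}\Big).
\end{aligned}
\end{equation}
The matrix $Q$ is stochastic, and $H\le\omega Q$ entrywise, so $\beta^2\le\omega$. We say that there are \emph{no dominant links} if $\omega<\max\{\rho_2(Q),\beta\}$.

\subsection{Consensus}

\begin{proposition}\label{prop:cons}
Assume (A1)--(A3), $\rho_2(Q)<1$ and $\omega<1$. Then w.h.p.\ $(B^\sigma A^k)^n\to\one\boldsymbol\pi^T$ as $n\to\infty$, for a probability vector $\boldsymbol\pi$. For every $r$ with $\max\{\rho_2(Q),\beta,\omega\}<r<1$ there is $K=O_P(1)$ such that, on this event and for all $n,t\ge0$,
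\[
N^{-1/2}\big\|(B^\sigma A^k)^n-\one\boldsymbol\pi^T\big\|_F\le Kr^n,
\qquad
\max_i|e_i(t)|\le KN\,r^{\lfloor t/(k+1)\rfloor}.
\]
\end{proposition}

Thus any fixed accuracy is reached in $O(\log N)$ steps, even if both layers are disconnected. For independent initial opinions with a common mean, the first bound says that the root mean square error after $n$ rounds is at most $Kr^n$, with no factor that grows with $N$.

\subsection{Convergence Rate}

Our main result identifies the rate.

\begin{theorem}\label{thm:main}
Assume (A1)--(A3). For every $\epsilon>0$, w.h.p.
\[
\rho_2(B^\sigma A^k)\le\max\{\rho_2(Q),\beta,\omega\}+\epsilon.
\]
If moreover $\omega<\max\{\rho_2(Q),\beta\}$, then
\[
\rho_2(B^\sigma A^k)\longrightarrow\max\{\rho_2(Q),\beta\}\quad\text{in probability.}
\]
\end{theorem}

It follows from a statement that needs neither stochasticity nor reversibility.

\begin{theorem}\label{thm:gen}
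Let $X,Y$ be nonnegative $N\times N$ matrices with zero diagonals, bounded entries, and boundedly many nonzero entries in each row and column. Assume (A3) and define \eqref{eq:par} with $X,Y$ in place of $A^k,B$. Put $T=Y^\sigma X$.
\begin{itemize}
\item[(a)] Let $r>\max\{\beta,\omega\}$ differ from the moduli of all eigenvalues of $Q$. The eigenvalues of $T$ of modulus at least $r$ converge in probability, with multiplicities, to the eigenvalues of $Q$ of modulus greater than $r$. If $\Pi$ is their spectral projection, then
\[
\sup_{n\ge0}r^{-n}\|T^n(I-\Pi)\|_F=O_P(\sqrt N).
\]
\item[(b)] If $\omega<\beta$, then for every $\epsilon>0$, w.h.p.\ $T$ has an eigenvalue with modulus in $(\beta-\epsilon,\beta+\epsilon)$.
\end{itemize}
\end{theorem}

\noindent\textit{Proof sketch.} We expand the coefficients of $\det(I-zT)$ in minors. A sign cancellation leaves only terms in which almost all agents appear an even number of times. This bounds the coefficients up to a small multiple of $N$, and Schur's inequality bounds the rest. Traces of fixed powers then locate the zeros, which gives (a). For (b), the same moment bounds show that $T^n(I-\Pi)$ has Frobenius norm roughly $\sqrt N\beta^n$, spread over many entries, when $n$ is any large multiple of $\log N$. These entries govern the effect of exchanging two agents on the $n$th power sum of the eigenvalues of modulus less than $r$. After many independent exchanges, the power sum is unlikely to be small.

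\noindent\textit{Intuitive interpretation.} Under alternation, influence never uses the same layer twice in a row, so it rarely retraces a link. Distinct chains of influence reach unrelated agents, and their squared weights add up like variances. This produces $\beta$ and explains why the internal geometry of the layers disappears.

We now isolate the effect of degree alignment. Suppose that the layers are unweighted and that all agents in class $c$ have fixed degrees $d^{(1)}_c,d^{(2)}_c$. Write $\langle g\rangle=\sum_c\nu_cg_c$ and $\delta_\ell=\min_cd^{(\ell)}_c$. The layers \emph{mix neutrally} if
\[
\overline A_{cc'}\to\frac{\nu_{c'}d^{(1)}_{c'}}{\langle d^{(1)}\rangle},\qquad
\overline B_{cc'}\to\frac{\nu_{c'}d^{(2)}_{c'}}{\langle d^{(2)}\rangle}.
\]
This says that the classes at the two ends of a typical link are independent.

\begin{corollary}\label{cor:align}
Let $k=1$, and let the layers be unweighted and mix neutrally, with $\delta_\ell^2>\langle d^{(\ell)}\rangle$ for $\ell=1,2$. Then, in probability,
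\begin{equation}\label{eq:align}
\rho_2(B^\sigma A)\longrightarrow
\sqrt{\frac{\langle d^{(1)}/d^{(2)}\rangle\,\langle d^{(2)}/d^{(1)}\rangle}{\langle d^{(1)}\rangle\,\langle d^{(2)}\rangle}}.
\end{equation}
The numerator is at least one, with equality exactly when the two degrees are proportional. Among such networks with given degree distributions in the two layers, the limit is smallest when the degrees are paired in the same order and largest when they are paired in opposite orders.
\end{corollary}

\begin{example}
Take neutrally mixing layers in which half of the agents have degree $4$ and half have degree $12$. The limit is $1/8$ if hubs are matched with hubs, and $5/24$ if hubs are matched with non-hubs. Misalignment costs a factor $5/3$, whereas the degree factor in \eqref{eq:known} is $9$.
\end{example}

\begin{example}
For any two unweighted regular layers of degrees $d_1,d_2$ with $d_1d_2>1$, Theorem~\ref{thm:main} with $q=k=1$ gives the limit $(d_1d_2)^{-1/2}$. For two rings this is $1/2$, while the right side of \eqref{eq:known} tends to one. If $d_1=d_2=d$, the rate per step is $d^{-1/2}$. Merging the same layers with equal weights gives SLEM at least $\sqrt{2d-1}/d-o(1)$, by the Alon--Boppana bound \cite{Ni}. Alternation is therefore strictly faster.
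\end{example}

\begin{example}
Some condition on $\omega$ is needed. Let $q=k=1$, and let each layer consist of $N/4$ separate pairs and a ring on the other agents. Then $\beta=3/4$ and $\omega=1$. The number of pairs that are separate in both layers has mean tending to $1/8$ and bounded second moment. Hence $\rho_2(B^\sigma A)=1$ with probability bounded away from zero.
\end{example}

The lower bound in the next statement was conjectured in \cite[Section 1.1]{BQZ}. The conjecture there also allows slowly growing degrees and equality in the condition on the largest entry. We do not treat those cases.

\begin{corollary}\label{cor:bqz}
Let $D$ be an $N\times N$ bistochastic matrix with boundedly many nonzero entries in each row and column. Suppose that $N^{-1/2}\|D\|_F\to\beta$ and $\limsup\max_{i,j}D_{ij}<\beta$. If $M$ is a uniform permutation matrix, then $\rho_2(MD)\to\beta$ in probability.
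\end{corollary}

\subsection{Stability of the Consensus}

The consensus value is $\boldsymbol\pi^T\mathbf{x}(0)$, and $\boldsymbol\pi$ need not lie between the stationary distributions of the layers \cite{SN}. In our model, however, it cannot concentrate on a few agents.

\begin{proposition}\label{prop:stab}
Under the assumptions of Proposition~\ref{prop:cons}, $\|\boldsymbol\pi\|_2\to0$ in probability. In particular, changing the initial opinions of a bounded number of agents, even agents chosen after seeing $\sigma$, changes the consensus by an amount that tends to zero in probability.
\end{proposition}

\section{Conclusion}

For randomly matched bounded-degree layers without dominant links, the rate of alternating opinion dynamics is determined by two finite matrices. In the neutral unweighted setting of Corollary~\ref{cor:align}, it reduces to a formula in the joint degree distribution. Several cases remain outside our results: self-loops, periods for which $A^k$ has a nonzero diagonal, unbounded degrees, and the limiting law of the SLEM when dominant links are present.

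\section{Appendix}

\subsection{Conventions}

We work in the setting of Theorem~\ref{thm:gen} and write $\hat Y=Y^\sigma$. The letter $C$ denotes constants independent of $N$, and $N$ is always large. Vertices $i,j$ are \emph{adjacent} if $X_{ij}+X_{ji}>0$. For integers $o,\iota\ge0$, put
\[
X^{(o,\iota)}_{ij}=X_{ij}^{o}X_{ji}^{\iota},\qquad
H_{o,\iota}=\overline{Y^{(o,\iota)}}\;\overline{X^{(o,\iota)}},
\]
where $0^0=1$ and $Y^{(o,\iota)}$ is defined in the same way. Thus $H_{2,0}\to H$. It suffices to prove the theorem along a further subsequence of any subsequence. We may therefore assume that all these class averages converge for $1\le o+\iota\le16$.

The Cauchy--Schwarz inequality gives, for all $n,c,c'$,
\begin{equation}\label{eq:cs}
\big((H_{1,1}^n)_{cc'}\big)^2\le(H_{2,0}^n)_{cc'}\,(H_{0,2}^n)_{cc'}.
\end{equation}
After conjugation by $\operatorname{diag}(\sqrt{N_c})$, class averaging commutes with transposition. Hence $\spr H_{0,2}=\spr H_{2,0}$. Bounding all but two factors of $X^{(o,\iota)}_{ij}$ and $Y^{(o,\iota)}_{ij}$ by the largest entry, we obtain
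\begin{equation}\label{eq:spr}
\lim\spr H_{o,\iota}\le\omega^{o+\iota-2}\beta^2\qquad(o+\iota\ge2).
\end{equation}

The main objects of the proof are the polynomials
\[
f(z)=\det(I-zT)=\sum_mf_mz^m,\qquad
G(z)=z\operatorname{adj}(I-zT)\,\hat Y=\sum_mG_mz^m.
\]
By the matrix determinant lemma, for all $a,b$ and every scalar $s$,
\begin{equation}\label{eq:rankone}
\det\big(I-z\hat Y(X+s\,e_ae_b^T)\big)=f(z)-s\,G(z)_{ba}.
\end{equation}
In particular, $G_m(b,a)=-\partial f_m/\partial X_{ab}$.

\subsection{Moments of the Low Coefficients}

\begin{lemma}\label{lem:mom}
For every $r>\max\{\beta,\omega\}$ there are $\varepsilon>0$ and $C$ with the following property. Let $\Phi$ be a product of at most eight factors, the $l$th of which is $f_{m_l}$ or $G_{m_l}(b_l,a_l)$, where $m_l\le\varepsilon N$. Put $m=\sum_lm_l$. Call the vertices $a_l,b_l$ \emph{marks}, and let $v$ be the number of distinct marks.
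\begin{itemize}
\item[(i)] $|\E\Phi|\le Cr^mN^{-\lceil v/2\rceil}$.
\item[(ii)] Let $\Phi'$ be obtained by moving the marks through a class-preserving injection. If neither product has two adjacent marks, then $|\E\Phi-\E\Phi'|\le Cr^mN^{-(v+1)/2}$.
\end{itemize}
\end{lemma}

\begin{proof}
The case $m=0$ is trivial. The product $\Phi$ is homogeneous of degree $m$ in $Y$. Divide $Y$ by a number strictly between $\max\{\beta,\omega\}$ and $r$. It then suffices to assume $\beta,\omega<1$ and to prove the bounds with $m^Ce^{C\sqrt\varepsilon\,m}$ in place of $r^m$, where $C$ does not depend on the small number $\varepsilon$.

\emph{Step 1: cancellation.} The Cauchy--Binet formula gives
\begin{equation}\label{eq:cb}
f_{m_l}=(-1)^{m_l}\sum_{|I|=|J|=m_l}\det X[I,J]\,\det\hat Y[J,I].
\end{equation}
Hence $\Phi=\sum_{\mathbf I}x(\mathbf I)y_\sigma(\mathbf I)$, where $\mathbf I=(I_l,J_l)_l$ and $y_\sigma(\mathbf I)=\prod_l\det\hat Y[J_l,I_l]$. Up to sign, $x(\mathbf I)$ is a product of minors of $X$ and derivatives of such minors.

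The \emph{state} $s$ of a vertex lists which of the sets $I_l,J_l$ contain it. Let $o(s)$ count the sets $I_l$ in the list, let $\iota(s)$ count the sets $J_l$, and call $s$ even or odd according to $o(s)+\iota(s)$. Let $s^*$ be obtained by exchanging $I_l$ and $J_l$ for every $l$. A vertex is \emph{active} if its state is nonempty. The \emph{profile} $\mu$ of $\mathbf I$ records the number $\mu_{c,s}$ of vertices of class $c$ in each nonempty state $s$. Its total $|\mu|$ is at most $2m$, so there are at most $Cm^C$ profiles.

Suppose that two vertices of one class have the same odd state, and let $\tau$ exchange them. Then $y_{\sigma\tau}(\mathbf I)=-y_\sigma(\mathbf I)$, because an odd number of row and column exchanges occur. Thus $\E y_\sigma(\mathbf I)=0$. We keep only the profiles with
\begin{equation}\label{eq:odd}
\mu_{c,s}\le1\quad\text{for all odd }s.
\end{equation}
Moreover, $|y_\sigma(\mathbf I)|=|y_{\rm id}(\sigma\mathbf I)|$, and $\sigma\mathbf I$ is uniform among the $M_\mu$ tuples of profile $\mu$, where
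\begin{equation}\label{eq:orbit}
M_\mu\ge\prod_{c,s}\frac{(N_c-2m)^{\mu_{c,s}}}{\mu_{c,s}!}.
\end{equation}

Expand the minors. A term of $x(\mathbf I)$ is an \emph{$X$-diagram}: a family of bijections $I_l\to J_l$, drawn as arcs of color $l$. Its weight is the product of the entries of $X$ along the arcs. In a differentiated minor, the arc $a_l\to b_l$ is required and is then erased from both the drawing and the weight. Its endpoints keep their states. A \emph{$Y$-diagram} has arcs $J_l\to I_l$, weights from $Y$, and no erased arcs or marks. We ignore diagrams of weight zero. If $\Sigma^X_\mu$ and $\Sigma^Y_\mu$ are the total weights of the diagrams with profile $\mu$, then
\begin{equation}\label{eq:profile}
|\E\Phi|\le\sum_\mu\Sigma^X_\mu\,\Sigma^Y_\mu/M_\mu.
\end{equation}

\emph{Step 2: components with two vertices.} Since the diagonals vanish, a connected component of a diagram that contains no mark has at least two vertices. If it has exactly two, their states are $s$ and $s^*$. Index matrices by the pairs $(c,s)$ with $s$ even and nonempty, and define
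\[
\mathcal X_{(c,s),(c',s^*)}=\sum_{i\in\V_c,\,j\in\V_{c'}}\frac{X^{(o(s),\iota(s))}_{ij}}{\sqrt{N_cN_{c'}}},\qquad
\mathcal Y_{(c,s^*),(c',s)}=\sum_{i\in\V_c,\,j\in\V_{c'}}\frac{Y^{(o(s),\iota(s))}_{ij}}{\sqrt{N_cN_{c'}}},
\]
with all other entries zero. Both matrices are symmetric. The product $\mathcal X\mathcal Y$ is block diagonal, and its block for $s$ has the spectral radius of $H_{o(s),\iota(s)}$. By \eqref{eq:spr}, there are fixed symmetric matrices $\mathcal X'\ge\mathcal X$ and $\mathcal Y'\ge\mathcal Y$ with positive entries and $\spr(\mathcal X'\mathcal Y')<1$.

Let $u$ be a Perron vector of $\mathcal X'\mathcal Y'$, and put $w=\mathcal Y'u$. Then $\mathcal X'w\le u$. Set $g_\alpha=\sqrt{w_\alpha/u_\alpha}$. For $\xi\ge0$, the inequality $2ab\le a^2+b^2$ yields
\begin{equation}\label{eq:gauge}
\sum_{\alpha,\alpha'}\mathcal X_{\alpha\alpha'}\,g_\alpha\xi_\alpha\,g_{\alpha'}\xi_{\alpha'}
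\le\sum_{\alpha,\alpha'}\mathcal X'_{\alpha\alpha'}w_\alpha w_{\alpha'}\Big(\frac{g_\alpha\xi_\alpha}{w_\alpha}\Big)^2
\le\sum_\alpha\xi_\alpha^2.
\end{equation}
The same bound holds for $\mathcal Y$ with $1/g$ in place of $g$. For odd $s$, set $g_{c,s}=1$.

\emph{Step 3: summation over components.} Fix a profile $\mu$, and put
\[
t_{c,s}=g_{c,s}\sqrt{\mu_{c,s}/N_c},\qquad t'_{c,s}=g_{c,s}^{-1}\sqrt{\mu_{c,s}/N_c}.
\]
All these numbers are at most $C\sqrt{m/N}$. The \emph{activity} of a component of an $X$-diagram is its weight times one factor $t_{c,s}$ for each of its vertices. For $Y$-diagrams use $t'$.

We bound the total activity of all possible unmarked components. By \eqref{eq:gauge}, those with two vertices in even states contribute at most $|\mu|/2$. Those with two vertices in odd states contribute at most $C$, because there are $O(N)$ of them and \eqref{eq:odd} holds. Since degrees are bounded, at most $C^j$ components with $j$ vertices contain a given vertex, and each has weight at most $C^j$. The components with at least three vertices therefore contribute at most
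\begin{equation}\label{eq:big}
N\sum_{j\ge3}\big(C\sqrt{m/N}\big)^j\le Cm\sqrt{m/N}\le C\sqrt\varepsilon\,m.
\end{equation}

Call the union of the components that contain marks the \emph{core}. There are at most $C^{j+1}$ possible cores with $j$ unmarked vertices. The total activity of the cores is thus at most $C(m/N)^{v/2}$. The cores with $j\ge1$ contribute at most $C(m/N)^{(v+1)/2}$.

A diagram is determined by its core and its set of unmarked components. Write $t^\mu=\prod t_{c,s}^{\mu_{c,s}}$. Using $\prod(1+a_i)\le e^{\sum a_i}$, we get
\[
\Sigma^X_\mu t^\mu\cdot\Sigma^Y_\mu(t')^\mu\le C(m/N)^{v/2}\exp\big(|\mu|+C\sqrt\varepsilon\,m\big).
\]
Now $t^\mu(t')^\mu=\prod(\mu_{c,s}/N_c)^{\mu_{c,s}}$. By \eqref{eq:orbit} and the bound $j!\,e^j/j^j\le e\sqrt j$ for $j\ge1$,
\[
\frac{e^{|\mu|}}{t^\mu(t')^\mu M_\mu}\le Cm^Ce^{Cm^2/N}.
\]
Substitution in \eqref{eq:profile} gives the required bound with $N^{-v/2}$. This proves (i) for even $v$.

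\emph{Step 4: the extra factor $N^{-1/2}$.} Let $v$ be odd. An $X$-diagram and a $Y$-diagram with the same profile have equally many active vertices. By parity, either the core has an unmarked vertex, or one of the two diagrams has an unmarked component with at least three vertices. In the first case we use the improved bound for cores. In the second we single out that component and use the middle bound in \eqref{eq:big}. Either way we gain a factor $Cm^{3/2}N^{-1/2}$, which completes (i).

For (ii), let $\Omega$ be the union of the two sets of marks. Let $X^\circ$ be $X$ with its rows and columns in $\Omega$ set to zero. The injection extends to a class-preserving permutation of $\Omega$, which fixes $X^\circ$ and preserves the law of $\hat Y$. So the two expectations agree when $X$ is replaced by $X^\circ$. This replacement deletes exactly the diagrams with an arc touching $\Omega$. Since no two marks are adjacent, such a diagram has either an unmarked vertex in its core or an unmarked component meeting $\Omega$. The latter components have total activity at most $Cm/N$. Steps 1--3, applied to the deleted diagrams, prove (ii).
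\end{proof}

\subsection{Short Walks and the High Coefficients}

\begin{lemma}\label{lem:short}
For each fixed $n\ge1$, with $C$ independent of $n$,
\[
N^{-1}\E\|T^n\|_F^2\to\nu^TH^n\one,\qquad
\limsup_N\E|\tr T^n-\tr Q^n|\le Cn\max\{\beta,\omega\}^n.
\]
\end{lemma}

\begin{proof}
The entries of $T^n$ are sums over walks whose steps alternate between $\hat Y$ and $X$. Consider a fixed pattern of steps on $v$ distinct vertices. Let $\kappa_X$ and $\kappa_Y$ count the components formed by the steps of each kind, including isolated vertices. The pattern has $O(N^{\kappa_X})$ placements in $X$ and $O(N^{\kappa_Y})$ placements in $Y$. Two placements with the same classes $c_1,\dots,c_v$ are matched by $\sigma$ with probability $(1+O(1/N))\prod_lN_{c_l}^{-1}$. The expected number of copies is therefore $O(N^{\kappa_X+\kappa_Y-v})$.

Form a bipartite multigraph whose nodes are these components, in which each vertex of the pattern is an edge joining its two components. For a connected pattern, $\kappa_X+\kappa_Y-v\le1$, with equality only if this multigraph is a tree. Since the diagonals vanish, alternating walks are non-backtracking walks in the multigraph. The quantity $\|T^n\|_F^2$ sums over pairs of walks with common endpoints. In a tree, the two walks coincide and repeat no vertex of the pattern. Summing their squared weights over the sequence of classes gives $N(\nu^TH^n\one+o(1))$.

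In a union of closed walks, every component has at least two vertices. Such a pattern has expected count $O(1/N)$ unless every component has exactly two vertices. In that case the pattern is a disjoint union of alternating cycles.

Let $Z_n$ be the contribution to $\tr T^n$ of the closed walks with $2n$ distinct vertices. Summation over classes gives $\E Z_n\to\tr Q^n$. Likewise, the expected sum of their squared weights tends to $\tr H^n\le q\beta^{2n}$. In $\E Z_n^2$, the disjoint pairs of walks contribute $(\tr Q^n)^2+o(1)$. The other non-negligible pairs lie on one cycle, which carries at most $2n$ walks. By $2ww'\le w^2+w'^2$, we get $\limsup\E(Z_n-\tr Q^n)^2\le2nq\beta^{2n}$.

The remaining non-negligible walks go $n/j$ times around a cycle of length $2j$, where $j\le n/2$ divides $n$. If one turn has weight $w$, then $w^{n/j}\le(\omega+o(1))^{n-2j}w^2$. Their expected total is at most $\sum_jq\,\omega^{n-2j}\beta^{2j}+o(1)$.
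\end{proof}

\begin{lemma}\label{lem:tail}
Fix $r>\beta$, $\varepsilon>0$ and $C_0$. There is $c_0>0$ such that w.h.p.\ the following holds for all $\tilde T$ with $\operatorname{rank}(\tilde T-T)\le2$ and operator norm at most $C_0$. The coefficients $\tilde f_m$ of $\det(I-z\tilde T)$ satisfy
\[
\sum_{m>\varepsilon N}|\tilde f_m|r^{-m}\le e^{-c_0N}.
\]
\end{lemma}

\begin{proof}
For $w\in\mathbb C$ and $\ell\ge1$,
\[
\log|1-w|+\operatorname{Re}\sum_{n=1}^{2\ell-1}\frac{w^n}{n}\le2\ell\,|w|^{2\ell}.
\]
For $|w|>1$ this holds term by term. For $|w|\le1$ it follows from the bound $|1-(1-w)\exp(\sum_{n<2\ell}w^n/n)|\le|w|^{2\ell}$ \cite[Lemma 15.8]{Ru}. Sum over the eigenvalues $\lambda$ of $\tilde T$ and use Schur's inequality $\sum|\lambda|^{2\ell}\le\|\tilde T^\ell\|_F^2$. This gives
\[
\log|\det(I-z\tilde T)|\le\sum_{n=1}^{2\ell-1}|z|^n|\tr\tilde T^n|+2\ell\,|z|^{2\ell}\|\tilde T^\ell\|_F^2.
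\]
For fixed $n$, the matrix $\tilde T^n-T^n$ has bounded rank and bounded norm.

Fix $r'\in(\beta,r)$ and $\eta>0$. By Lemma~\ref{lem:short} and Markov's inequality, the probability that the right side exceeds $\eta N$ for some $\tilde T$ and $|z|=1/r'$ has limit superior at most $C\ell\,r'^{-2\ell}\nu^TH^\ell\one/\eta$. This tends to zero as $\ell\to\infty$. Hence w.h.p.\ all the determinants are at most $e^{\eta N}$ in modulus on that circle, and $|\tilde f_m|\le e^{\eta N}r'^m$. Choose $\eta<\varepsilon\log(r/r')$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gen}(a)}

\begin{proof}
For a polynomial $g$, write $|g|_r=\sum_m|g_m|r^{-m}$. Take $\varepsilon$ from Lemma~\ref{lem:mom} for a radius $r'$ strictly between $\max\{\beta,\omega\}$ and $r$. Let $f^\flat,G^\flat$ be the truncations to degrees at most $\varepsilon N$. By Lemma~\ref{lem:mom}(i) and Minkowski's inequality,
\begin{equation}\label{eq:entry}
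\E|f^\flat|_r^2\le C,\qquad \E|G^\flat_{ba}|_r^2\le C/N\quad\text{for all }a,b.
\end{equation}
By Lemma~\ref{lem:tail} and \eqref{eq:rankone}, w.h.p.\ the truncations change $f$ and all entries of $G$ by exponentially small amounts in $|\cdot|_r$.

This holds for every $r>\max\{\beta,\omega\}$. By Montel's theorem, $f$ is tight among the analytic functions on the disc $\mathbb D=\{|z|<1/\max\{\beta,\omega\}\}$. Let $(f_\infty,(\theta_n)_n)$ be a subsequential limit in law of $(f,(\tr T^n-\tr Q^n)_n)$. By Lemma~\ref{lem:short} and Fatou's lemma, the series $\sum_n\theta_nz^n/n$ almost surely converges in $\mathbb D$. Newton's identities pass to the limit and give
\[
f_\infty(z)=\det(I-zQ)\exp\Big(-\sum_{n\ge1}\theta_nz^n/n\Big),\qquad z\in\mathbb D.
\]
Every limit therefore has the same zeros in $\mathbb D$ as $\det(I-zQ)$. Hurwitz's theorem gives the convergence of the eigenvalues. Since no limit vanishes on the circle $|z|=1/r$, we also have
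\begin{equation}\label{eq:inv}
\max_{|z|=1/r}|f(z)|^{-1}=O_P(1).
\end{equation}

Write $[z^n]$ for a Laurent coefficient on this circle, so that $|[z^n]g|\le r^n\max_{|z|=1/r}|g|$. For $n\ge0$,
\[
T^n(I-\Pi)=[z^n](I-zT)^{-1},\qquad (I-zT)^{-1}=I+G(z)X/f(z).
\]
The Frobenius bound now follows from \eqref{eq:entry} and \eqref{eq:inv}.
\end{proof}

\subsection{Decorrelation at All Times}

Keep $r,r',\varepsilon$ as above, and put
\[
\R(z)=G(z)/f(z)=z(I-zT)^{-1}\hat Y,\qquad R_n=[z^n]\R.
\]
Call a deterministic array $E(j_1,\dots,j_p)$ \emph{local} if it is bounded and each vertex occurs in boundedly many tuples of its support. Call it \emph{centered} if $\sum_{j\in\V_c}E(j,\dots,j)=0$ for every $c$.

\begin{lemma}\label{lem:dec}
Let $p\in\{2,4\}$. Let $E,F$ be local, with $E$ centered. For each $l\le p$, let $M^l_n$ be the sequence $R_n$ or the sequence $R_n^T$. Then
\[
\sup_{n\ge0}r^{-pn}\Big|\sum_{\mathbf j,\mathbf a}E(\mathbf j)F(\mathbf a)\prod_{l=1}^pM^l_n(j_l,a_l)\Big|=O_P(N^{3/4}).
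\]
\end{lemma}

\begin{proof}
Let $\Psi_{m_1,\dots,m_p}$ be the same sum with $G_{m_l}$ in place of $R_n$ in the $l$th factor, and put $m=\sum m_l$. Write each $R_n$ as a contour integral. By \eqref{eq:inv} and the truncation above, the supremum is at most
\[
O_P(1)\Big(1+\sum_{m_1,\dots,m_p\le\varepsilon N}r^{-m}|\Psi_{m_1,\dots,m_p}|\Big).
\]
It suffices to prove $\E\Psi^2\le Cr'^{2m}N^{3/2}$. We suppress the factor $r'^{2m}$ below.

The square is a sum over four tuples $\mathbf j,\mathbf a,\mathbf j',\mathbf a'$, whose entries are the marks in Lemma~\ref{lem:mom}. Join two tuples if they share a vertex. By locality, $O(N^g)$ terms have $g$ connected groups, and each of them has $v\ge g$ distinct marks. By Lemma~\ref{lem:mom}(i), the terms with $g\le3$ or $v\ge5$ contribute $O(N^{3/2})$.

In the remaining terms, the tuples are constant and sit at four distinct vertices. The $O(N^3)$ terms with adjacent marks contribute $O(N)$. For the others, Lemma~\ref{lem:mom}(ii) lets us replace the expectation by a number of size $O(N^{-2})$ that depends only on the four classes. The total error is $O(N^4N^{-5/2})$. We then restore the $O(N^3)$ omitted quadruples of vertices, at a cost of $O(N)$. The resulting sum is zero because $E$ is centered.
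\end{proof}

Relabeling by $\sigma^{-1}$ exchanges the roles of $X$ and $Y$. It preserves $f$, $\beta$, $\omega$ and the spectrum of $Q$. Hence Lemma~\ref{lem:dec} also holds for
\[
R'_n=[z^n]\,z(I-zX\hat Y)^{-1}X,
\]
with arrays that are deterministic in the labels of $Y$.

\subsection{Proof of Theorem~\ref{thm:gen}(b)}

\begin{proof}
Rescale $Y$ so that $\beta=1>\omega$. Fix $\theta\in(\omega^2,1)$ and an arbitrarily large $K$ with $\theta^K\le e^{-1/4}$. Let $n$ be the least multiple of $q!$ that is at least $K\log N$, and put
\[
h=N^{1/1000}.
\]
Choose $r>1$ as in part (a), as close to one as we wish, so that $nr^{4n}=o(h)$. Then any quantity of size $O_P(nr^{4n})$ is at most $h$ w.h.p. Define
\[
\gamma(\sigma)=\sum_{|\lambda|<r}\lambda^n=-[z^n]\frac{zf'(z)}{f(z)},
\]
where $\lambda$ runs over the eigenvalues of $T$. We shall prove
\begin{equation}\label{eq:goal}
\mathbb P\big(|\gamma(\sigma)|\le1/N\big)\to0.
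\end{equation}
This suffices, because $|\gamma|>1/N$ forces an eigenvalue with $e^{-2/K}\le|\lambda|<r$.

By Perron--Frobenius theory, there is a class $c$ for which $(H^j)_{cc}$ is bounded away from zero along large multiples $j$ of $q!$. Since $H_{2,0}\ge(1-o(1))H$ entrywise,
\begin{equation}\label{eq:return}
(H_{2,0}^n)_{cc}\ge N^{-o(1)}.
\end{equation}
Fix this class, and let $P$ be the coordinate projection onto $\V_c$. For $j\ge0$, put
\begin{align*}
U_j&=[z^j](I-z\hat YX)^{-1}=1_{\{j=0\}}I+R_jX,\\
V_j&=[z^j](I-z\hat Y^TX^T)^{-1}=1_{\{j=0\}}I+R_j^TX^T.
\end{align*}
These matrices satisfy
\[
XU_j=R'_{j+1},\quad U_{j+1}=\hat YXU_j,\qquad X^TV_j=(R'_{j+1})^T,\quad V_{j+1}=\hat Y^TX^TV_j.
\]
Finally, let $Z=U_n+V_n$ and $S=P(Z+Z^T)P$.

\emph{Step 1: a recursion for moments.} For $p=o+\iota\in\{2,4\}$, define
\[
u^{o,\iota}_j(c')=\frac1{N_{c'}}\sum_{i\in\V_{c'}}\sum_{a\in\V_c}U_j(i,a)^o\,V_j(i,a)^\iota.
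\]
We claim that, uniformly in $j\ge1$, and also for $j=0$ when $p=2$,
\begin{equation}\label{eq:rec}
u^{o,\iota}_{j+1}=H_{o,\iota}\,u^{o,\iota}_j+O_P(N^{-1/4})\,r^{pj}.
\end{equation}
Let $X_l=X$ for $l\le o$ and $X_l=X^T$ for $l>o$. Replace $U_j,V_j$ by $XU_j,X^TV_j$ in the definition of $u_j^{o,\iota}(c')$ and expand. The rows of $U_j$ and $V_j$ are then weighted by the local array
\[
E_0(i_1,\dots,i_p)=\sum_{i\in\V_{c'}}\prod_lX_l(i,i_l).
\]
Subtract from its diagonal entries their averages over classes. The subtracted part contributes exactly $(\overline{X^{(o,\iota)}}\,u_j^{o,\iota})(c')$. The remainder $E$ is local and centered. Lemma~\ref{lem:dec}, with $F(\mathbf a)=\sum_{a\in\V_c}\prod_lX_l(a_l,a)$, bounds its contribution by $O_P(N^{-1/4})r^{pj}$.

When $j=0$ and $p=2$, the identity matrices add further terms. The term with two identities is $N_{c'}^{-1}\sum_{a\in\V_c}E(a,a)=0$. Each term with one identity is $N_{c'}^{-1}$ times a bounded combination of $O(N)$ prescribed entries of $R_0$. It is $O_P(N^{-1/2})$ by \eqref{eq:entry} and \eqref{eq:inv}.

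Multiplication by $\hat Y$ and $\hat Y^T$ is handled in the same way, using the version of Lemma~\ref{lem:dec} for $R'_{j+1}$. Here $F$ is the indicator of the constant tuples in $\V_c$. This proves \eqref{eq:rec}.

\emph{Step 2: $S$ is large and spread out.} We show that w.h.p.
\begin{equation}\label{eq:S}
\|S\|_F^2\ge N/h,\qquad\sum_{i,j}S_{ij}^4\le hN^{3/4},\qquad\|S\one\|_2^2\le hN.
\end{equation}

For $p=2$, \eqref{eq:spr} gives $\|H_{o,\iota}^j\|\le Cr^{2j}$ for all $j$. Iterating \eqref{eq:rec}, we obtain
\[
N_c^{-1}\|PZP\|_F^2=\sum_{c'}\tr(\mathcal H_{c'}\Gamma_{c'})+O_P(nr^{2n}N^{-1/4}),
\]
where
\[
\mathcal H_{c'}=\begin{pmatrix}(H_{2,0}^n)_{cc'}&(H_{1,1}^n)_{cc'}\\(H_{1,1}^n)_{cc'}&(H_{0,2}^n)_{cc'}\end{pmatrix},\qquad
\Gamma_{c'}=\begin{pmatrix}u_0^{2,0}(c')&u_0^{1,1}(c')\\u_0^{1,1}(c')&u_0^{0,2}(c')\end{pmatrix}.
\]
The first matrix is positive semidefinite by \eqref{eq:cs}, and the second is a Gram matrix. So every summand is nonnegative.

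By part (a), w.h.p.\ each of $U_0,V_0$ differs from $I$ by a matrix of rank at most $q$. For real $a,b$, it follows that $\|P(aU_0+bV_0)P\|_F^2\ge(a+b)^2(N_c-2q)$. Thus $\Gamma_c-\frac12\one\one^T$ is positive semidefinite. Since $\mathcal H_c$ also has nonnegative entries, \eqref{eq:return} gives
\[
\tr(\mathcal H_c\Gamma_c)\ge\tfrac12(H_{2,0}^n)_{cc}\ge N^{-o(1)}.
\]

Next, $\|S\|_F^2=2\|PZP\|_F^2+2\tr(PZPZ)$. The last trace is a sum of four terms $\tr(PM_1X_1PM_2X_2)$, with $M_l\in\{R_n,R_n^T\}$ and $X_l\in\{X,X^T\}$. Lemma~\ref{lem:dec} applies to each, with $F=X_1P$ and with $E=(X_2P)^T$, which has zero diagonal. The trace is therefore $O_P(r^{2n}N^{3/4})$, and the first bound in \eqref{eq:S} follows.

For $(o,\iota)=(4,0)$ or $(0,4)$, Lemma~\ref{lem:mom}(i) gives $\E|G^\flat_{ba}|_r^4\le C/N$, so $u_1^{o,\iota}=O_P(1)$. Also $\|H_{o,\iota}^j\|\le C\theta^j$ by \eqref{eq:spr}. Hence \eqref{eq:rec} yields
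\[
u_n^{o,\iota}=O_P(\theta^n+r^{4n}N^{-1/4}).
\]
Since $\theta^n\le N^{-1/4}$, this proves the second bound.

For a deterministic vector $y$ with bounded entries, Lemma~\ref{lem:mom}(i) gives, for $m\le\varepsilon N$,
\[
\E\|G_my\|_2^2\le Cr'^{2m}(N^3N^{-2}+N^2N^{-1})\le Cr'^{2m}N,
\]
and the same holds for $G_m^T$. Therefore $\|R_ny\|_2+\|R_n^Ty\|_2=O_P(r^n\sqrt N)$. Taking $y=P\one$, $XP\one$ and $X^TP\one$ proves the third bound.

\emph{Step 3: the effect of one exchange.} Write $f_\sigma$ for $f$. For $i,j\in\V_c$, let $\tau$ exchange $i$ and $j$, and put
\[
\delta_{ij}=[z^n]\frac{f_{\sigma\tau}}{f_\sigma},\qquad \psi_{ij}=Z_{ii}+Z_{jj}-S_{ij}.
\]
Let $\kappa_{ij}$ be the largest modulus, on $|z|=1/r$, of an entry of $\R$, $X\R$, $\R X$ or $X\R X$ with both indices in $\{i,j\}$. By \eqref{eq:entry} and \eqref{eq:inv}, $\sum_{i,j}\kappa_{ij}^2=O_P(N)$. Since $|\psi_{ij}|\le8r^n\kappa_{ij}$ and $\kappa_{ii}\le\kappa_{ij}$, w.h.p.
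\[
\sum_{i,j\in\V_c}\psi_{ij}^2\le hN,\qquad\sum_{i\in\V_c}Z_{ii}^2\le h.
\]

Call a pair in $\V_c$ \emph{good} if its vertices are distinct and nonadjacent and $\kappa_{ij}\le N^{-1/20}$. Call it \emph{bad} otherwise. For a good pair, let $w=e_i-e_j$. As a matrix, $\tau=I-ww^T$. Since $w^TXw=0$, we have $\tau X\tau=X-ww^TX-Xww^T$. Also $f_{\sigma\tau}=\det(I-z\hat Y\tau X\tau)$. Consequently,
\[
\frac{f_{\sigma\tau}}{f_\sigma}=\det\begin{pmatrix}1+w^TX\R w&w^TX\R Xw\\w^T\R w&1+w^T\R Xw\end{pmatrix}.
\]
The part that is linear in $\R$ has $n$th coefficient $w^TZw=\psi_{ij}$. Hence, for good pairs,
\begin{equation}\label{eq:lin}
|\delta_{ij}-\psi_{ij}|\le32\,r^n\kappa_{ij}^2.
\end{equation}

W.h.p.\ there are at most $hN^{1.1}$ bad pairs. By \eqref{eq:S} and Cauchy--Schwarz, $\sum_{\rm bad}S_{ij}^2\le hN^{0.925}$, and therefore $\sum_{\rm bad}|\psi_{ij}S_{ij}|\le hN^{0.9625}$. On the other hand,
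\[
-\sum_{i,j\in\V_c}\psi_{ij}S_{ij}=\|S\|_F^2-2\sum_{i\in\V_c}Z_{ii}(S\one)_i\ge\|S\|_F^2-2h\sqrt N.
\]
Since $\|S\|_F^2\ge N^{0.999}$, we get $-\sum_{\rm good}\psi_{ij}S_{ij}\ge\frac12\|S\|_F^2$. Cauchy--Schwarz then gives $\sum_{\rm good}\psi_{ij}^2\ge N/(4h)$. By \eqref{eq:lin}, $\sum_{\rm good}(\delta_{ij}-\psi_{ij})^2\le hN^{0.9}$. Thus w.h.p.
\begin{equation}\label{eq:grad}
\sum_{\rm good}\delta_{ij}^2\ge\frac N{5h},\qquad\max_{\rm good}|\delta_{ij}|\le hN^{-1/20}.
\end{equation}

\emph{Step 4: many exchanges.} Independently of $\sigma$, choose uniformly a set of $L=\lfloor N_c/2\rfloor$ disjoint pairs in $\V_c$. Let $\tau_1,\dots,\tau_L$ be their transpositions, and let $\delta_1,\dots,\delta_L$ be the corresponding real numbers $\delta_{ij}$. Let $D$ be the sum of $\delta_l^2$ over the chosen pairs that are good.

Condition on a $\sigma$ that satisfies \eqref{eq:grad}. Each unordered pair is chosen with probability at least $1/N$, so $\E D\ge1/(10h)$. Two distinct overlapping pairs are never both chosen. Two disjoint pairs are both chosen with probability $1+O(1/N)$ times the product of their probabilities. Hence
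\[
\operatorname{Var}D\le h^2N^{-1/10}\,\E D+O(1/N)(\E D)^2=o\big((\E D)^2\big),
\]
and $D\ge1/(20h)$ w.h.p.

Let $\xi_1,\dots,\xi_L$ be independent Bernoulli variables of mean $\vartheta=N^{-1/20}$, independent of everything else. Put $\sigma'=\sigma\prod_l\tau_l^{\xi_l}$, which has the same law as $\sigma$. We claim that
\begin{equation}\label{eq:taylor}
|f_{\sigma'}-f_\sigma|_r=O_P(\sqrt\vartheta),\qquad
\Big|f_{\sigma'}-f_\sigma-\sum_l\xi_l(f_{\sigma\tau_l}-f_\sigma)\Big|_r=O_P(\vartheta).
\end{equation}

We use Fourier expansion on the group generated by the commuting involutions $\tau_l$. Fix the pairs. As a function of the uniform permutation $\sigma$, the coefficient $f_m$ has an orthogonal decomposition $\sum_{J\subseteq\{1,\dots,L\}}F_J$. Here $F_J(\sigma\tau_l)$ equals $-F_J(\sigma)$ for $l\in J$ and $F_J(\sigma)$ otherwise. Each term of \eqref{eq:cb} depends on at most $2m$ prescribed values of $\sigma$, so $F_J=0$ when $|J|>2m$.

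Put $b=\sum_{l\in J}\xi_l$. The two operations in \eqref{eq:taylor} multiply $F_J$ by $(-1)^b-1$ and by $(-1)^b-1+2b$, respectively. The first multiplier vanishes unless $b\ge1$, which has probability at most $2m\vartheta$. The second is at most $4m$ in modulus and vanishes unless $b\ge2$, which has probability at most $(2m\vartheta)^2$. For $m\le\varepsilon N$, Lemma~\ref{lem:mom}(i) therefore bounds the $L^2$ norms of the two $m$th coefficients by $C\sqrt{m\vartheta}\,r'^m$ and $Cm^2\vartheta\,r'^m$. These bounds are summable against $r^{-m}$.

The higher coefficients are negligible by Lemma~\ref{lem:tail}. We apply it once to $\sigma'$, and once to $\sigma$ together with all the perturbations $\hat Y\tau_lX\tau_l$, each of which differs from $T$ by rank at most two. This proves \eqref{eq:taylor}.

By \eqref{eq:inv} and \eqref{eq:taylor}, w.h.p.\ $|f_{\sigma'}/f_\sigma-1|<1/2$ on the circle. The principal logarithm of this ratio is then analytic near the circle. Expanding it to first order gives
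\[
\frac{\gamma(\sigma)-\gamma(\sigma')}{n}=[z^n]\log\frac{f_{\sigma'}}{f_\sigma}=\sum_l\xi_l\delta_l+O_P(r^n\vartheta).
\]
Outside an event of probability $o(1)$, the inequality $|\gamma(\sigma')|\le1/N$ thus forces $\sum_l\xi_l\delta_l$ to lie within $h\vartheta$ of $\gamma(\sigma)/n$.

Condition on $\sigma$, on the pairs, and on the variables $\xi_l$ of the bad pairs. Assume \eqref{eq:grad} and $D\ge1/(20h)$. The remaining summands are independent and bounded by $h\vartheta$. Their total variance is $\vartheta(1-\vartheta)D\ge\vartheta/(40h)$. By the Berry--Esseen theorem, their sum falls in a prescribed interval of length $2h\vartheta$ with probability at most
\[
\frac{Ch\vartheta}{\sqrt{\vartheta/h}}=Ch^{3/2}N^{-1/40}\to0.
\]
This proves \eqref{eq:goal} for $\sigma'$, and hence for $\sigma$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Apply Theorem~\ref{thm:gen} with $X=A^k$ and $Y=B$. If $r>\max\{\rho_2(Q),\beta,\omega\}$ and $r\ne1$, then by part (a), w.h.p.\ at most one eigenvalue of $T$ has modulus at least $r$. This is the upper bound.

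Now assume $\omega<\max\{\rho_2(Q),\beta\}$. If $\rho_2(Q)>\beta$, use part (a) with $r$ between $\max\{\beta,\omega\}$ and $\rho_2(Q)$. The two largest eigenvalue moduli of $T$ then converge to those of $Q$. Otherwise $\beta^2\le\omega<\beta$, so $\beta<1$. Part (b) supplies an eigenvalue other than $1$ with modulus arbitrarily close to $\beta$.
\end{proof}

\subsection{Proofs of Propositions~\ref{prop:cons} and~\ref{prop:stab}}

\begin{proof}
Since $\beta^2\le\omega<1$, the stated range of $r$ is nonempty. By Theorem~\ref{thm:gen}(a), w.h.p.\ the only eigenvalue of $T=B^\sigma A^k$ of modulus at least $r$ is the simple eigenvalue $1$. Hence $\Pi=\one\boldsymbol\pi^T$, and the Frobenius bound follows. The bound on $\mathbf e(t)$ follows from $\|\mathbf x(0)\|_2\le\sqrt N$, because the steps within a round do not increase $\max_i|e_i|$. Finally,
\[
\|\boldsymbol\pi\|_2=N^{-1/2}\|\one\boldsymbol\pi^T\|_F\le N^{-1/2}\|T^n\|_F+Kr^n.
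\]
Apply Lemma~\ref{lem:short} for fixed $n$, and then let $n\to\infty$.
\end{proof}

\subsection{Proofs of Corollaries~\ref{cor:align} and~\ref{cor:bqz}}

\begin{proof}
Under neutral mixing, $Q$ has rank one, so $\rho_2(Q)=0$. We have $\overline{A\circ A}_{cc'}=\overline A_{cc'}/d^{(1)}_c$, and similarly for $B$. Therefore
\[
H_{cc'}=\frac1{d^{(2)}_c}\cdot\frac{\langle d^{(2)}/d^{(1)}\rangle}{\langle d^{(2)}\rangle}\cdot\frac{\nu_{c'}d^{(1)}_{c'}}{\langle d^{(1)}\rangle}.
\]
This matrix has rank one, and its trace is the square of the right side of \eqref{eq:align}. Cauchy--Schwarz gives the statement about the numerator. Consequently,
\[
\beta\ge\big(\langle d^{(1)}\rangle\langle d^{(2)}\rangle\big)^{-1/2}>\frac1{\delta_1\delta_2}=\omega,
\]
and Theorem~\ref{thm:main} applies. By the rearrangement inequality, both averages in the numerator are minimized by pairing the degrees in the same order, and maximized by pairing them in opposite orders. This proves Corollary~\ref{cor:align}.

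For Corollary~\ref{cor:bqz}, take two classes of size $N$ and
\[
X=\begin{pmatrix}0&D\\0&0\end{pmatrix},\qquad Y=\begin{pmatrix}0&0\\I&0\end{pmatrix}.
\]
Then $Y^\sigma X=\operatorname{diag}(0,MD)$ with $M$ uniform. Also $Q=\operatorname{diag}(0,1)$, $H=\operatorname{diag}(0,\beta^2)$, and $\beta^2\le\omega<\beta$, so $\beta<1$. The two parts of Theorem~\ref{thm:gen} give the upper and lower bounds.
\end{proof}

\end{document}
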